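# How much must agents know to control a rigid formation under inconsistent measurements?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Local estimators remove the drift and the distortion that inconsistent distance measurements cause in formations grown by Henneberg insertions. We ask for which graphs any controller can do so when each agent is told only part of the target. We consider minimally rigid formations of single integrators with smooth time-invariant controllers of arbitrary order and no communication. In the plane, the answer depends on the joints of certain rigid subgraphs that we call prime. If every prime subgraph contains an agent that knows the target positions of its joints, then every compact set of infinitesimally rigid targets admits a locally exponentially convergent design that rejects biases and sinusoids of known frequencies at the estimating agents. If no three agents together know the joints of some prime subgraph, or if joint sets known to no single agent occur at four well separated places, then for every bound on the distortion some finite set of targets admits no design. For classes of graphs closed under gluing along an edge, this determines the required radius of knowledge within a factor of two, and one hop suffices exactly when all members are built by Henneberg insertions and gluings. The impossibility result has a counterpart in three dimensions.

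**Index Terms**—Formation Control, Distributed Control, Limited Model Information, Graph Rigidity

## I. Introduction

A team of robots can hold a shape by regulating the distances along the edges of a rigid graph, and gradient control does so with local exponential convergence [1]. It needs no central design: each agent is given its own prescribed distances, and the same rule serves every infinitesimally rigid shape. The rule is fragile, however. When neighbors disagree about the distance between them, the formation generically takes a wrong shape and keeps moving [2], [3].

Garcia de Marina, Cao and Jayawardhana [4] removed both effects by placing an estimator at one end of every edge. Their stability condition involves the whole target, and they showed how to meet it without global computation for graphs grown by Henneberg insertions. Later work shows the same division. The constructive rule in the recent general theory [5] is an acyclic choice of the non-estimating ends. For the related directed controller, stability at all generic targets has been characterized for acyclic orientations. With cycles, stability can depend on the target [6], and stabilizing gains are computed from the entire shape [6], [7]. The closest negative result is due to Belabbas [8], who compared signs of a determinant to show that static directed laws for one four-agent graph cannot be designed locally. These works leave open whether the restriction on the graph comes from the particular controllers or from the problem itself.

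In this paper, we show that for time-invariant control without communication it comes largely from the problem. As in design with limited model information [9], we let each agent's controller depend on a prescribed part of the target. We then prove two complementary results for minimally rigid formations of single integrators. The first is an obstruction, valid in $\mathbb R^2$ and $\mathbb R^3$ for controllers of any order: a stable formation that stops with bounded distortion must account for the sign of a global polynomial, the pure condition of the graph. The second is a construction in $\mathbb R^2$, valid locally around the targets of any given compact set, for the case in which each factor of this polynomial is known to a suitable agent. For planar formations whose graphs form a class closed under gluing along an edge, the two results match within a factor of two in the radius of knowledge, and they match exactly at radius one.

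The paper is structured as follows. Section II reviews rigidity and Section III defines local designs. The obstruction is proved in Section IV and the controller is constructed in Section V. In Section VI we express both results in terms of the graph. Section VII gives examples.

## II. Rigid formations

We consider $n>m$ agents in $\mathbb R^m$, $m\in\{2,3\}$, with an undirected graph $\mathbb G=(\mathcal V,\mathcal E)$. The neighbors of agent $i$ form the set $\mathcal N_i$, and $q=m(m+1)/2$. The *rigidity matrix* $R(p)$ is the Jacobian of the squared edge lengths at $p\in\mathbb R^{mn}$. We assume that $\mathbb G$ is *minimally rigid*, that is, $|\mathcal E|=mn-q$ and $R(p)$ has full row rank for some $p$. Such a $p$ is infinitesimally rigid, and we call it a *target*. A *grid* is a finite product set $\prod_{v}P_v$, $P_v\subset\mathbb R^m$, in which the coordinates of all the points are algebraically independent. Every element of a grid is a target.

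Let the columns of $V(p)\in\mathbb R^{mn\times q}$ be the translations and infinitesimal rotations of $p$. White and Whiteley [10] showed that there is a polynomial $C_{\mathbb G}$, the *pure condition*, which vanishes exactly when $p$ is not a target and satisfies

$$
\det\begin{bmatrix}R(p)\\ W\end{bmatrix}=C_{\mathbb G}(p)\det\big(WV(p)\big),\qquad W\in\mathbb R^{q\times mn}. \tag{1}
$$

They use particular matrices $W$, but at a target the ratio of the two determinants does not depend on $W$. In the plane, $C_{\mathbb G}$ has total degree $2n-4$ and degree $|\mathcal N_b|-1$ in $p_b$ [10, Lemma 4.3]. The latter is stated there in homogeneous coordinates, and by projective invariance it is also the affine degree.

**Definition II.1.** A set $\mathcal J\subset\mathcal V$ is *critical* if there is a $p^*$ with $C_{\mathbb G}(p^*)=0$ and $\partial C_{\mathbb G}/\partial p_b(p^*)\ne0$ for every $b\in\mathcal J$.

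The rest of this section concerns the plane. By Laman's theorem [11], the rows of a rigidity matrix are generically independent if and only if every subgraph on $k\ge2$ vertices has at most $2k-3$ edges. A subgraph of $\mathbb G$ that attains this bound is *rigid*. Rigid subgraphs are induced and have no cut vertex. If two of them share at least two vertices, then their union and their intersection are rigid.

**Definition II.2.** The *blocks* of a rigid subgraph $\mathbb T$ with at least three vertices are its maximal proper rigid subgraphs. We call $\mathbb T$ *prime* if any two blocks share at most one vertex. Its set of *joints* $\mathcal J(\mathbb T)$ then consists of the vertices that lie in at least two blocks.

For example, a triangle is prime, with its edges as blocks. If $\mathbb T$ is not prime, it is the union of two blocks with a rigid intersection. If $\mathbb T$ is prime, its blocks partition its edges, each block has at least two joints, and there are at least three blocks. In particular, a prime subgraph of the union of two rigid subgraphs lies in one of them, since otherwise two blocks would cover its edges.

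## III. Local designs and their robustness

The agents obey $\dot x_i=u_i$. For a target $p$, let $d_{ij}=\|p_i-p_j\|$ and $z_{ij}=x_i-x_j$. Agent $i$ obtains the *readings*

$$
y_{ij}=\|z_{ij}\|^2-d_{ij}^2+\mu_{ij},\qquad j\in\mathcal N_i,
$$

where the offsets $\mu_{ij}$ and $\mu_{ji}$ may differ. They model sensor biases or disagreement about the prescribed distance. In stacked form $y=Se+\mu$, where $e\in\mathbb R^{|\mathcal E|}$ contains the true errors and $S$ copies each error to the two ends of its edge. Note that $\|S\|=\sqrt2$.

A *controller* for agent $i$ consists of a nominal state $\xi_i^*$, of any finite dimension, and $C^1$ maps defining

$$
\dot\xi_i=f_i(\xi_i,z_i,y_i),\qquad u_i=g_i(\xi_i,z_i,y_i), \tag{2}
$$

where $z_i$ and $y_i$ collect the relative positions and readings of agent $i$.

**Definition III.1.** The controllers (2) *regulate* the target $p$ if the following hold.

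- **(R1)** For $\mu=0$, the state $(p,\xi^*)$ lies on a $C^1$ manifold $\mathcal Q$ of equilibria that projects diffeomorphically onto a neighborhood of $p$ among its congruent copies. All but $q$ eigenvalues of the Jacobian $A$ at $(p,\xi^*)$ have negative real parts.
- **(R2)** For every small constant $\mu$ there is an equilibrium, which tends to $(p,\xi^*)$ as $\mu\to0$.
- **(R3)** If $\mu_{ij}=\mu_{ji}$ on every edge, then $y=0$ at this equilibrium.

These conditions ask for exponential stability of the shape, for the absence of drift, and for respect of the distances when all neighbors agree on them. We will see that the equilibrium error $e$ is differentiable in $\mu$ at zero. The spectral norm $\Gamma$ of this derivative is the *distortion gain*. Whenever the controller of [4] satisfies (R1), it regulates with $\Gamma=1$, because the non-estimating readings vanish at rest.

To describe what the agents know, we give each agent a *view* $\mathcal B_i\supset\mathcal N_i\cup\{i\}$. The views have *radius* $r\ge1$ if $\mathcal B_i$ consists of the agents within graph distance $r$ of $i$. A set of agents is *hidden* if no view contains it.

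**Definition III.2.** A *design* on a set $\mathcal P$ of targets assigns to each $p\in\mathcal P$ controllers that regulate $p$, so that agent $i$ receives the same controller for any two targets that agree on $\mathcal B_i$. The views *suffice* if every compact set of targets has a design with $\Gamma=1$ at all its targets. They *fail* if for every $\gamma>0$ some finite set of targets has no design with $\Gamma\le\gamma$ at all its targets.

A design may use the whole graph and the set $\mathcal P$, and it may depend on the view in a discontinuous way. The nominal state is part of the controller, so it too depends only on the view.

## IV. Limits of local design

We first derive a sign condition that all regulating controllers satisfy.

**Lemma IV.1.** Suppose that the controllers (2) regulate $p$. Each agent then has an integer $0\le c_i\le m$, a sign $\sigma_i$, a $c_i\times|\mathcal N_i|$ matrix $U_i$ with orthonormal rows, and an $(m-c_i)\times q$ matrix $\Omega_i$. These are determined by its controller and by $p_j$, $j\in\mathcal N_i\cup\{i\}$. With $U=\operatorname{diag}(U_i)$ and $\Omega=\operatorname{col}(\Omega_i)$, they satisfy

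$$
\sum_i(m-c_i)=q,\qquad \Gamma=\|(US)^{-1}\|, \tag{3}
$$

$$
\epsilon(c)\Big(\prod_i\sigma_i\Big)\det(US)\,\det(\Omega)\,C_{\mathbb G}(p)>0, \tag{4}
$$

where the sign $\epsilon(c)$ depends only on $c=(c_1,\dots,c_n)$.

*Proof:* Write the linearization of $(\dot x_i,\dot\xi_i)$ as

$$
X_i\,\delta\xi_i+Y_i\,\delta y_i+Z_i\,\delta x,\qquad \delta y=SR\,\delta x+\mu, \tag{5}
$$

where $R=R(p)$. By (R1), $\ker A$ is the tangent space of $\mathcal Q$ and projects isomorphically onto $\ker R$. Hence every $X_i$ is injective.

Let $(\delta x,\delta\xi)$ be the difference between the equilibrium in (R2) and its nearest point on $\mathcal Q$. This vector is normal to $\mathcal Q$, and $A$ is bounded below on the normal spaces near $(p,\xi^*)$. Since the vector field is $C^1$, the vector is $O(\|\mu\|)$, it makes (5) equal to $o(\|\mu\|)$, and $e=R\,\delta x+o(\|\mu\|)$. Taking limits along rays, we find that (5) can be made zero for every $\mu$, simultaneously for all agents. By (R3), this can be done with $\delta y=0$ when $\mu\in\operatorname{im}S$.

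Choose a matrix $P_i$ with $m$ rows and $\ker P_i=\operatorname{im}X_i$. Then (5) vanishes for some $\delta\xi_i$ if and only if

$$
P_iY_i\,\delta y_i+P_iZ_i\,\delta x=0 .
$$

Given any $\delta x$, take $\mu=-SR\,\delta x$. The solution with $\delta y=0$ has position part $\delta x$, after we add an element of $\ker A$. Therefore $P_iZ_i=0$.

Let the rows of $U_i$ be an orthonormal basis of the row space of $P_iY_i$. The linearized equilibrium equations become $U(SR\,\delta x+\mu)=0$. They are solvable for all $\mu$, so $US$ is surjective. For $\mu=0$ they force $R\,\delta x=0$, and $R$ is surjective, so $US$ is injective. Thus $\sum c_i=|\mathcal E|$ and

$$
e=-(US)^{-1}U\mu+o(\|\mu\|),
$$

which gives (3) because $UU^T=I$.

For (4), choose from the data of agent $i$ an invertible row transformation $\Pi_i$ that brings its rows of $A$ to the form

$$
\begin{bmatrix}U_iS_iR&0\\0&0\\H_i&I\end{bmatrix}
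$$

in the columns $(\delta x,\delta\xi_i)$. Here $S_i$ consists of the rows of $S$ that belong to agent $i$, and the middle block has $m-c_i$ rows. Put $\Pi=\operatorname{diag}(\Pi_i)$.

In $\det(s\Pi-\Pi A)$, extract a factor $s$ from each of the $q$ middle rows and then set $s=0$. Eliminating the $\xi$-columns by means of the blocks $-I$ turns the middle rows of agent $i$ into a matrix $W_i$. This matrix depends only on the data of agent $i$ and vanishes outside the columns of $i$ and its neighbors. After a row permutation that depends only on $c$, the remaining matrix is $\operatorname{col}(-USR,W)$, where $W=\operatorname{col}(W_i)$.

The coefficient of $s^q$ in $\det(sI-A)$ is positive by (R1). Applying (1) gives (4), with $\Omega_i=W_iV(p)$ and $\sigma_i=(-1)^{\dim\xi_i}\operatorname{sign}\det\Pi_i$. ∎

We call agent $i$ *free* if $c_i<m$. By (3), at most $q$ agents are free.

**Remark IV.2.** The rows of $US$ have unit length, so $\Gamma\ge1$, with equality exactly when $US$ is orthogonal. The rows of two neighbors overlap only in the column of their common edge. Equality therefore means that one end of every edge has a zero column in $U$. Thus the estimating agents of [4] give the smallest possible distortion gain.

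**Theorem IV.3.** Let $\mathbb G$ be minimally rigid in $\mathbb R^m$, $m\in\{2,3\}$. The views fail in each of the following cases.

1. Some critical set is not contained in the union of any $q$ views.
2. There are agents $a_0,\dots,a_q$, each in a hidden critical set, such that for $k\ne l$ every view containing $a_k$ is disjoint from every view containing $a_l$.

For views of radius $r$, the disjointness in case 2 holds if the pairwise distances of the agents $a_k$ exceed $4r$.

*Proof:* We adapt the Ramsey argument that Chandra, Furst and Lipton [12] introduced for multi-party communication. Fix $\gamma$ and a hidden critical set $\mathcal J$. We construct a grid with the following property:

(∗) Every design on the grid with $\Gamma\le\gamma$ has a target at which the views of the free agents cover $\mathcal J$.

Partition the possible matrices $U_i$ of each size into finitely many cells of diameter less than $1/(2\gamma)$. Color a target by the list of all $c_i$, all $\sigma_i$, and the cells of all $U_i$. The number of colors depends only on $\mathbb G$ and $\gamma$. For two targets of the same color we have $\|US-U'S\|<1/\gamma$, so by (3) the determinants of $US$ and $U'S$ have the same sign.

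Let $\mathbf e_b$ be the unit vectors of $\mathbb Z^{\mathcal J}$. Gallai's theorem [13] states that, for a finite pattern in a lattice and a given number of colors, every coloring of a sufficiently large box contains a monochromatic copy of the pattern, translated and dilated by a positive integer. Fix $b_1\in\mathcal J$ and apply it to the pattern $\{\mathbf e_b-\mathbf e_{b_1}:b\in\mathcal J\}$ in the lattice $\{\sum_bt_b=0\}$. We obtain a finite box in $\mathbb Z^{\mathcal J}$ such that, under any coloring, it contains a point $t$ with $\sum_b t_b=-\delta<0$ together with all the points $t+\delta\mathbf e_b$, and the latter have one color.

Take $p^*$ as in Definition II.1, and choose $v_b$ with $(\partial C_{\mathbb G}/\partial p_b)(p^*)\,v_b=1$. Define

$$
p_b(t)=p_b^*+\varepsilon\Big(t_b+\frac1{2|\mathcal J|}\Big)v_b,\qquad b\in\mathcal J,
$$

and leave the other agents at $p^*$. Then

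$$
C_{\mathbb G}(p(t))=\varepsilon\Big(\sum_bt_b+\frac12\Big)+O(\varepsilon^2).
$$

For small $\varepsilon$, this has the sign of $\sum_b t_b+\frac12$ throughout the box. A small perturbation of the finitely many agent positions preserves these signs and yields a grid.

Given a design on this grid, find $t$ and $\delta$ as above. Since $\mathcal J$ is hidden, the view of each agent misses some $b\in\mathcal J$, so the agent has the same data at $t$ as at $t+\delta\mathbf e_b$. Hence $t$ also has the common color. Suppose that one $b\in\mathcal J$ were missed by all free agents. Then $\Omega$ would be the same at $t$ and at $t+\delta\mathbf e_b$. Every factor in (4) would have the same sign at these two targets except $C_{\mathbb G}$, which is impossible. This proves (∗), and case 1 follows.

In case 2, construct such a grid for each $a_k$, with all coordinates algebraically independent, and take the smallest grid that contains them all. Suppose it has a design with $\Gamma\le\gamma$. By (∗), for each $k$ there are a target $p^k$ and an agent $i_k$, free at $p^k$, whose view contains $a_k$. These views are disjoint, so some target of the grid agrees with $p^k$ on $\mathcal B_{i_k}$ for every $k$. This target has $q+1$ free agents, contradicting (3). ∎

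In the next section, we show that in the plane the information exposed by this argument is nearly all that the agents need.

## V. Homotopy-based control

Throughout this section $m=2$, and we assume:

**(K)** Every prime subgraph $\mathbb T$ contains an agent whose view includes $\mathcal J(\mathbb T)$.

We first deform a pinned rigidity matrix into the identity, with each agent deforming its own rows. We then use frequency as the deformation parameter.

### A. Local matrices

Fix a grid. A *local matrix* on a rigid subgraph $\mathbb K$ is a family of invertible matrices $M(p)$, indexed by the grid, with $2\times2$ blocks $M_{ij}$ indexed by the vertices of $\mathbb K$. We require that $M_{ij}=0$ unless $j\in\mathcal N_i\cup\{i\}$, and that block row $i$ depend only on the positions in $\mathcal B_i$.

We write $M\simeq M'$ if a continuous path of local matrices joins $M$ to $\Sigma M'$, where $\Sigma$ is a local diagonal matrix with entries $\pm1$. This is an equivalence relation.

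**Lemma V.1.** If a local matrix $M$ on $\mathbb K$ depends only on the positions in the view of one agent $a$ of $\mathbb K$, then $M\simeq I$.

*Proof:* Let $\alpha$ consist of the permitted entries of one row of agent $a$, and let $M^-$ consist of the other rows. Then $\det M=\alpha^T\ell(M^-)$, where $\ell$ is a vector of cofactors.

The permitted pattern contains the diagonal and is strongly connected, so it is fully indecomposable. By a theorem of Frobenius [14], the determinant is then irreducible as a polynomial in the permitted entries. The entries of $\ell$ therefore have no common factor, and the set $\{\ell=0\}$ has codimension at least two. The lines that join this set to a given point outside it fill a set of measure zero. Consequently there is one constant $M_*^-$ such that $\ell$ does not vanish on the finitely many segments from $M^-(p)$ to $M_*^-$, nor on the segment from $M_*^-$ to $I^-$.

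Let $\sigma=\operatorname{sign}\det M(p)$. First move $\alpha$ linearly to $\sigma\ell(M^-)$. Then move $M^-$ along the two segments, keeping $\alpha=\sigma\ell(M^-)$. The determinant never vanishes, and the path ends at a diagonal sign matrix. The rows of $M^-$ remain local, and so does $\alpha$, because the view of $a$ determines the whole path. ∎

### B. Pinned rigidity matrices

Let $\perp$ denote rotation by a right angle. A *pinned matrix* of $\mathbb K$ assigns two rows to each agent, in a way that does not depend on $p$. Each row of the rigidity matrix of $\mathbb K$ is held by one end of its edge. The three remaining places hold three *pins*, one of each of the types

$$
x_{i,1},\qquad x_{i,2},\qquad \big((p_i-p_j)^\perp\big)^T(x_i-x_j). \tag{6}
$$

Here rows are written as linear forms in $x$, the index $i$ is the holder of the pin in question, and $j$ is a neighbor of $i$ in $\mathbb K$.

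A pinned matrix is invertible at every target, since the third pin excludes rotation and the first two then exclude translation. The same holds if a pin is replaced by a convex combination of pins of its type.

**Lemma V.2.** Under (K), every pinned matrix $M$ of every rigid subgraph $\mathbb K$ satisfies $M\simeq I$.

*Proof:* We first move the pins, as in the pebble game [15]. Suppose that $i$ holds a pin and $j$ holds the edge $\{i,j\}$. If the pin is of the third type, transfer it to this edge by a convex combination. Both rows now involve only $i$ and $j$, so rotating the pair of rows through a right angle is a path of local matrices. It exchanges the two rows up to sign. If the pin is of one of the first two types, move it afterwards from $x_i$ to $x_j$ by a convex combination. The pin has now passed to $j$ and the edge to $i$.

Let $\mathbb K'$ be a rigid subgraph of $\mathbb K$. Consider the $k$ agents that can be reached from $\mathbb K'$, including its own, by following edges from their holders to their other ends. They hold $2k$ rows, of which at most $2k-3$ are edges, so they hold all three pins. Any pin outside $\mathbb K'$ can therefore be passed back along a path into $\mathbb K'$. We repeat this until all three are there, and we put the third pin on an edge of $\mathbb K'$.

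The agents of $\mathbb K'$ now hold exactly the pins and the edges of $\mathbb K'$. The matrix is block triangular, and scaling its off-diagonal block to zero gives

$$
M\simeq M'\oplus D. \tag{7}
$$

Here $M'$ is a pinned matrix of $\mathbb K'$, while $D$ has the rows of the other edges and the columns of the other agents.

We now use induction on the size of $\mathbb K$. A single edge is covered by Lemma V.1.

Suppose that $\mathbb K$ is not prime, so that it is the union of blocks $\mathbb K_1$ and $\mathbb K_2$ with a rigid intersection $\mathbb K_0$. Taking $\mathbb K'=\mathbb K_0$ in (7) gives $M\simeq M_0\oplus D_1\oplus D_2$, where $M_0\oplus D_l$ is equivalent to a pinned matrix of $\mathbb K_l$. The induction hypothesis for $\mathbb K_1$, $\mathbb K_0$ and $\mathbb K_2$, in this order, yields

$$
M_0\oplus D_1\oplus D_2\simeq I\oplus I\oplus D_2\simeq M_0\oplus I\oplus D_2\simeq I .
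$$

Suppose that $\mathbb K$ is prime, with blocks $\mathbb K_1,\dots,\mathbb K_N$. Fix $p^0$ in the grid, and let $\phi_l$ reset the vertices of $\mathbb K_l$ that are not joints to their positions in $p^0$. This map acts vertex by vertex, so composition with it preserves locality and equivalence. In (7) with $\mathbb K'=\mathbb K_l$, we have $D\circ\phi_l=D$, and by induction $M'\simeq I\simeq M'\circ\phi_l$. Hence $M\simeq M\circ\phi_l$ for every $l$, and so

$$
M\simeq M\circ\phi_1\circ\dots\circ\phi_N .
$$

The last matrix depends only on the joints. By (K) and Lemma V.1, it is equivalent to $I$. ∎

### C. The controller

Let $\mathcal P$ be a compact set of targets. Choose an estimating agent for each edge, and call the other end its *reference agent*. We require only that each agent be the reference for at most two edges. Such a choice exists by Laman's count and Hall's marriage theorem. Let $M_{\mathbb G}(p)$ be a pinned matrix in which the reference agents hold the edges.

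Take a sufficiently fine grid and round each $p_v$ to a grid position $\bar p_v$, by a rule that depends only on $p_v$. The segments from $p$ to $\bar p$, $p\in\mathcal P$, then stay in a compact set of targets. Following such a segment and then the path of Lemma V.2, we obtain matrices $M(\theta;p)$, $0\le\theta\le1$, with

$$
M(0;p)=\Sigma M_{\mathbb G}(p),\qquad M(1;p)=I .
$$

They have the sparsity and the dependence on the views required of local matrices. The paths are equicontinuous, and the matrices and their inverses are bounded uniformly over $\mathcal P$.

Replace the paths by their Bernstein polynomials of a sufficiently high common degree. This preserves the endpoints, the locality and the uniform invertibility. The coefficients are uniformly bounded, so there is an $\varepsilon>0$ such that $M(\theta;p)$ is invertible for all $p\in\mathcal P$ on the complex rectangle

$$
0\le\operatorname{Re}\theta\le1,\qquad|\operatorname{Im}\theta|\le\varepsilon. \tag{8}
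$$

Given finitely many frequencies $\omega_l>0$, choose an integer $H\ge4/\varepsilon$ and define

$$
\psi(s)=\frac1s+\sum_l\frac{s}{s^2+\omega_l^2},\qquad
\vartheta(s)=\frac1H\sum_{k=1}^H\frac1{1+2^k\psi(s)} .
$$

The function $\psi$ is an internal model of the kind used in [4], and $\operatorname{Re}\psi\ge0$ on the closed right half-plane. For $\operatorname{Re}w\ge0$, the number $1/(1+w)$ has real part in $[0,1]$ and imaginary part of modulus at most $\min(|w|,1/|w|)$. Along a dyadic sequence these bounds sum to at most $4$. Hence $\vartheta$ has no pole in the closed right half-plane and maps it into (8). Moreover, $\vartheta(\infty)=1$, and $\vartheta$ vanishes at $0$ and at $\pm\mathrm i\omega_l$.

Let $\chi(s)$ be the monic denominator of $\vartheta$ raised to the Bernstein degree, and let $L=\deg\chi$. Let $\Lambda(s)$ be diagonal, with the entry $s$ in the three pin rows of $M_{\mathbb G}$ and $s+1$ in the others. Then

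$$
F(s)=\chi(s)\Lambda(s)M(\vartheta(s);p)=s^{L+1}I+\sum_{k=0}^Ls^kF_k \tag{9}
$$

is a polynomial matrix, and $\det F(s)$ is $s^3$ times a Hurwitz polynomial.

Let $\beta_{ij}$ be the angle from $p_i-p_j$ to $z_{ij}$. Agent $i$ computes

$$
\hat z_{ij}=\frac{y_{ij}}{2d_{ij}^2}(p_i-p_j)+\beta_{ij}(p_i-p_j)^\perp,
$$

$$
w_{k,i}=-\sum_{j\in\mathcal N_i}F_{k,ij}\hat z_{ij},\qquad
G_{k,i}=\sum_{j\in\mathcal N_i\cup\{i\}}F_{k,ij}.
$$

With one fixed neighbor $j(i)$ and the convention $\xi_{0,i}=0$, its controller is

$$
\begin{aligned}
v_i&=\xi_{L,i}-w_{L,i},\qquad u_i=\operatorname{Rot}(\beta_{i\,j(i)})\,v_i,\\
\dot\xi_{k,i}&=\xi_{k-1,i}-w_{k-1,i}-G_{k,i}v_i,\qquad k=1,\dots,L,
\end{aligned}\tag{10}
$$

where $\operatorname{Rot}$ is the rotation matrix. The nominal state is zero. The controller uses only the agent's own readings and bearings.

### D. Stability analysis

**Theorem V.3.** Let $\mathbb G$ be minimally rigid in the plane, let the views satisfy (K), and let $\mathcal P$ be a compact set of targets. For any choice of estimating agents in which each agent is the reference for at most two edges, the controllers (10) form a design on $\mathcal P$ with $\Gamma=1$.

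Suppose further that the offsets vanish at the reference ends, and that at the estimating ends they are sums of constants and sinusoids with the frequencies $\omega_l$. Then for each $p\in\mathcal P$ there is a bounded signal $\xi^\mu(t)$ with the following property. Along every solution starting near $(p,\xi^\mu(0))$, the positions converge exponentially to a congruent copy of $p$ and the velocities converge exponentially to zero.

*Proof:* The coefficients of agent $i$ depend only on its view. The pin rows of $F_0$ vanish, and its other rows are $\pm\chi(0)$ times rows of $R(p)$. Thus $G_{0,i}=0$, and each entry of $w_{0,i}$ is either zero or $\pm\chi(0)$ times a reference reading. The equilibria of (10) are therefore the states at which all reference readings vanish and $\xi_{k,i}=w_{k,i}$. Since $R(p)$ is surjective, this gives the manifold in (R1), conditions (R2) and (R3), and $\Gamma=1$.

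For $\mu=0$, the linearization of $\hat z_{ij}$ is $\delta x_i-\delta x_j$. In the variables $\zeta_{k,i}=\delta\xi_{k,i}+G_{k,i}\delta x_i$, the linearized closed loop is

$$
\delta\dot x=\zeta_L-F_L\delta x,\qquad
\dot\zeta_k=\zeta_{k-1}-F_{k-1}\delta x,\qquad\zeta_0=0 .
$$

This block companion system has characteristic polynomial $\det F(s)$, which proves (R1). Solutions starting near a manifold of equilibria with this spectrum converge exponentially to one of its points [16].

Now let $i$ be the estimating agent of the edge $\{i,j\}$. Its offset adds $b_k\mu_{ij}$ to $w_{k,i}$, where

$$
b(s)=\sum_{k=0}^Lb_ks^k=-\frac{F_{ij}(s)(p_i-p_j)}{2d_{ij}^2}.
$$

At the zeros of $\vartheta$, the rows of agent $i$ in $F$ are multiples of its rows in $M_{\mathbb G}$. In the columns of agent $j$, these rows are zero or orthogonal to $p_i-p_j$. Hence $b$ vanishes at $0$ and at $\pm\mathrm i\omega_l$, so that $b(d/dt)\mu_{ij}=0$. Define

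$$
\xi^\mu_{k,i}=\sum_{h=k}^Lb_h\,\frac{d^{\,h-k}\mu_{ij}}{dt^{\,h-k}},
$$

summed over the edges that agent $i$ estimates. Then $\xi^\mu_{0,i}=0$, and substitution in (10) shows that $(x,\xi-\xi^\mu)$ obeys the closed loop with $\mu=0$ exactly. The convergence follows. ∎

**Remark V.4.** The agents need a common sense of rotation but no common frame. A rotated frame adds a constant to the angles $\beta_{ij}$ of an agent. This leaves $w_{0,i}$ unchanged and is absorbed by a constant shift of $\xi_i$, while the rotation in (10) produces the same physical velocity.

## VI. Selecting the graph and the radius

Theorem IV.3 refers to critical sets and Theorem V.3 to joints. In this section, where $m=2$, we connect the two notions.

### A. Joints form critical sets

We need to factor the pure condition, a question studied in [10] and [17]. We give a complete argument based on parallel drawings [18]. Its second step follows an idea used for tree polynomials in [19].

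**Proposition VI.1.** The joints of every prime subgraph of $\mathbb G$ form a critical set.

*Proof:* We use the following fact [20, Theorem 4.5.1].

(S) An irreducible real polynomial that takes both signs divides every polynomial that vanishes on its real zeros.

*Step 1: a polynomial for each prime subgraph.* Let $\mathbb T$ be prime, with $k$ vertices and blocks $\mathbb K_1,\dots,\mathbb K_N$. We take configurations modulo translations, write $\pi_l$ for restriction to $\mathbb K_l$, and put $\pi=(\pi_1,\dots,\pi_N)$. Given configurations $h=(h_1,\dots,h_N)$ of the blocks, consider the linear system

$$
\pi_lp'=\lambda_lh_l,\qquad l=1,\dots,N, \tag{11}
$$

in the unknowns $(p',\lambda)$. It has $2k-3+N$ equations and one more unknown, so its signed maximal minors form a solution $(P(h),\tau(h))$. The polynomial $\tau_l$ is independent of $h_l$ and linear in each of the other $h_j$.

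For $h=\pi p$, the pair $(p,\mathbf 1)$ solves (11). Hence

$$
P(\pi p)=\Phi(p)\,p,\qquad\tau_l(\pi p)=\Phi(p) \tag{12}
$$

for a homogeneous polynomial $\Phi=\Phi_{\mathbb T}$ of degree $N-1$.

In any solution for $h=\pi p$, the edges of $p'$ are parallel to those of $p$, so $p'^\perp$ is an infinitesimal motion of $(\mathbb T,p)$. If $C_{\mathbb G}(p)\ne0$, the solutions are therefore the multiples of $(p,\mathbf 1)$, and $\Phi(p)\ne0$. Thus $\Phi\not\equiv0$, and $C_{\mathbb G}$ vanishes on the real zeros of $\Phi$. If $\pi_lp=0$, there is a nonzero solution with $\lambda_l=0$. So $\Phi$ vanishes whenever a block collapses to a point.

*Step 2: each $\tau_l$ is irreducible.* Suppose that $\tau_1$ factors. By multilinearity, its factors involve disjoint sets of blocks. One factor $g$ vanishes on the linear space $\{\pi p:\pi_1p=0\}$, and it involves only the blocks in some proper subset $\mathcal L$ of $\{2,\dots,N\}$.

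Take the union of the blocks in $\mathcal L$ and identify the vertices that belong to $\mathbb K_1$. The resulting graph satisfies Laman's inequalities. Indeed, a violating subgraph would contain the identified vertex, and together with $\mathbb K_1$ it would give a larger rigid subgraph of $\mathbb T$. That subgraph would be proper, since it omits a block, contrary to the maximality of $\mathbb K_1$.

The derivative of the edge directions is the rigidity matrix, up to a rotation and a scaling of the rows. At a generic configuration of this graph, the edge directions can thus be varied independently. The edge directions of a block are local coordinates for its configuration up to scale. Since $g$ is homogeneous in each block, it vanishes on an open set, which is a contradiction.

*Step 3: $\Phi$ is irreducible and takes both signs.* By (11) and multilinearity,

$$
\Phi(P(h))=\tau_1\big(\tau_2(h)h_2,\dots,\tau_N(h)h_N\big)=\prod_{l=1}^N\tau_l(h). \tag{13}
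$$

If $g$ divides $\Phi$, then $g$ is homogeneous and $g\circ P$ is a constant times a product of $j$ of the $\tau_l$. Substituting $h=\pi p$ and using (12) gives $\Phi^{\deg g}g=\mathrm{const}\cdot\Phi^{j}$. So $g$ is constant or proportional to $\Phi$.

The $\tau_l$ are pairwise nonproportional, since they omit different variables, and each takes both signs. By (S), $\tau_1$ has a real zero at which its gradient and the other $\tau_l$ are nonzero. The product (13) changes sign there. Hence $\Phi$ takes both signs, and by (S) it divides $C_{\mathbb G}$.

*Step 4: these are all the factors.* Let $\mathbb T\not\subset\mathbb T'$ be prime subgraphs. Their common vertices lie in one block of $\mathbb T$. If $\Phi_{\mathbb T}$ and $\Phi_{\mathbb T'}$ were proportional, $\Phi_{\mathbb T}$ would depend only on that block. But every configuration of that block extends to one that collapses another block, which would give $\Phi_{\mathbb T}\equiv0$. So distinct prime subgraphs give distinct factors.

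For a rigid subgraph $\mathbb K$ on $k$ vertices, the degrees of the $\Phi_{\mathbb T}$ with $\mathbb T\subset\mathbb K$ add up to $2k-4$. This follows by induction, starting from an edge. If $\mathbb K$ is prime and its blocks have $k_l$ vertices, the sum is

$$
N-1+\sum_l(2k_l-4)=2k-4 .
$$

Otherwise we apply inclusion and exclusion to two blocks and their rigid intersection. Comparing degrees, we obtain

$$
C_{\mathbb K}=\mathrm{const}\cdot\prod_{\mathbb T\subset\mathbb K\ \text{prime}}\Phi_{\mathbb T}. \tag{14}
$$

In particular, $C_{\mathbb T}$ is proportional to $\Phi_{\mathbb T}\prod_lC_{\mathbb K_l}$. By the degree formula of Section II, the degree of $\Phi_{\mathbb T}$ in $p_b$ is one less than the number of blocks that contain $b$. So $\Phi_{\mathbb T}$ depends on every joint. By (S), it has a real zero at which the other factors of $C_{\mathbb G}$, and one partial derivative of $\Phi_{\mathbb T}$ for each joint, are all nonzero. This is the required $p^*$. ∎

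### B. The required radius

Define

$$
\rho(\mathbb G)=\max_{\mathbb T\ \text{prime}}\ \min_{a\in\mathbb T}\ \max_{b\in\mathcal J(\mathbb T)}\operatorname{dist}_{\mathbb G}(a,b).
$$

Let $\mathcal H$ be the class of graphs obtained from single edges by two operations. The first is the *Henneberg insertion*, which adds a vertex with two edges. The second is *gluing*, which joins two graphs of the class along a common rigid subgraph.

**Proposition VI.2.** The following are equivalent: (i) $\mathbb G\in\mathcal H$; (ii) $\rho(\mathbb G)=1$; (iii) no prime subgraph has a hidden set of joints at radius one.

*Proof:* Gluing creates no new prime subgraph. If $a$ is an inserted vertex and a prime $\mathbb T$ contains it, the blocks of $\mathbb T$ are $\mathbb T-a$ and the two edges at $a$. The joints are then $a$ and its two neighbors. Thus (i) implies (ii), which implies (iii).

Assume (iii), and let the view of $a$ contain $\mathcal J(\mathbb T)$. There are at least three joints, so Laman's count forces $a\in\mathbb T$. Some block $\mathbb K$ omits $a$, since otherwise two blocks would share both $a$ and another joint. Two joints of $\mathbb K$ are adjacent to $a$, so adding $a$ to $\mathbb K$ gives a rigid subgraph. By maximality this subgraph is $\mathbb T$. Every prime subgraph thus arises by an insertion, and every other rigid subgraph with at least three vertices arises by gluing. Induction gives (i). ∎

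We can now state the main result.

**Theorem VI.3.** Consider minimally rigid graphs in the plane and designs in the sense of Definition III.2.

1. Every radius $r\ge\rho(\mathbb G)$ suffices for $\mathbb G$.
2. Radius $r$ fails for $\mathbb G$ if the joints of some prime subgraph are not covered by any three views. It also fails if four agents, each in a hidden set of joints, have pairwise distances greater than $4r$.
3. Let $\mathcal C$ be a class closed under gluing two members along an edge, and let $\rho=\sup_{\mathbb G\in\mathcal C}\rho(\mathbb G)$. Every radius $r\ge\rho$ suffices for all members, and every radius $r<\rho/2$ fails for some member.
4. For such a class, radius one suffices for all members if $\mathcal C\subset\mathcal H$. Otherwise it fails for some member.

*Proof:* Part 1 is Theorem V.3. Part 2 follows from Theorem IV.3 and Proposition VI.1. The positive claims in parts 3 and 4 follow from part 1 and Proposition VI.2.

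If $\rho(\mathbb G)>2r$, some set of joints is hidden at radius $r$, because joints in a common view are within distance $2r$ of each other. If $\mathbb G\notin\mathcal H$, some set of joints is hidden at radius one. In either case $\mathbb G$ is not a triangle, so it has two disjoint edges. Use them to glue many copies of $\mathbb G$ into a chain, which belongs to $\mathcal C$.

Distances within a copy are unchanged. An agent outside a copy sees no more of it than the nearer end of the gluing edge does. The joints therefore remain hidden in every copy. In a long enough chain, four copies are at pairwise distances greater than $4r$, and part 2 applies. ∎

## VII. Examples

### A. Formations in $\mathbb R^2$

Start with the triangle on $\{1,2,3\}$, insert agent $4$ with neighbors $1,2$, and insert agent $5$ with neighbors $3,4$. Glue two copies of this graph along the edge $\{3,5\}$. The result has eight agents and minimum degree three. It cannot be grown by insertions, and every admissible choice of reference agents contains a directed cycle, so the selection rules of [4] and [5] do not apply. It nevertheless belongs to $\mathcal H$, and radius one suffices.

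Next, replace each edge of $K_{3,3}$ by a strip of triangles whose two end vertices are at distance $k\ge2$. Since $K_{3,3}$ has no proper rigid subgraphs other than its edges, the new graph is prime. Its blocks are the nine strips and its joints are the six original vertices. If $2r<k$, each view contains at most one joint, so radius $r$ fails. These graphs have bounded degree and $O(k)$ agents, so the required radius grows linearly with the size of the team.

### B. Formations in $\mathbb R^3$

The pure condition of an octahedron is the determinant of the planes of four alternate faces [10]. Take four generic planes through a point $o$, and put one vertex at a generic point of each of their six intersection lines. The determinant vanishes. Moving a vertex within one of its two planes tilts the other about a line that misses $o$, which changes the determinant to first order. The six vertices thus form a critical set.

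Now glue octahedra along opposite faces to form a tower. By (1), with $W$ supported on a shared face, the pure conditions multiply. Placing the other octahedra in infinitesimally rigid positions shows that the vertex set of each octahedron remains critical. It is hidden at radius one, since no view contains all six vertices. A tower of at least thirty octahedra has seven agents at pairwise distances of at least five, so radius one fails by Theorem IV.3. This contrasts with the towers of tetrahedra covered by [4].

## VIII. Conclusions

We have studied how much of the target the agents of a minimally rigid formation must know in order to stop, with bounded distortion, under inconsistent measurements. For smooth time-invariant controllers without communication, the answer in the plane is governed by the joints of the prime subgraphs. Among classes closed under gluing along an edge, knowledge of the neighbors suffices exactly for those built by Henneberg insertions and gluings. For any other such class, no choice of estimating agents, gains or controller order works for all members.

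Several questions remain. We have not closed the factor of two in the radius, nor decided the individual graphs whose hidden joints all lie near three agents. In $\mathbb R^3$ we have proved only the obstruction. The controllers (10) converge locally and may have high order. Finally, the obstruction does not cover time-varying controllers, internal states that keep oscillating under constant offsets, or graphs with redundant edges.

## References

[1] L. Krick, M. E. Broucke, and B. A. Francis, "Stabilisation of infinitesimally rigid formations of multi-robot networks," *Int. J. Control*, vol. 82, 2009.

[2] S. Mou, M.-A. Belabbas, A. S. Morse, Z. Sun, and B. D. O. Anderson, "Undirected rigid formations are problematic," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[3] Z. Sun, S. Mou, B. D. O. Anderson, and A. S. Morse, "Rigid motions of 3-D undirected formations with mismatch between desired distances," *IEEE Trans. Autom. Control*, vol. 62, 2017.

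[4] H. Garcia de Marina, M. Cao, and B. Jayawardhana, "Controlling rigid formations of mobile agents under inconsistent measurements," *IEEE Trans. Robot.*, vol. 31, 2015; arXiv:1609.06435.

[5] H. García de Marina, "A geometric theory of inconsistent measurements in distributed formation control," arXiv:2612.32482, 2026.

[6] L. Theran, D. Zelazo, S. Dewar, and B. Schulze, "Formation control from the generic combinatorial viewpoint: edge dynamics and directed sensing," arXiv:2609.13423, 2026.

[7] C. Yu, B. D. O. Anderson, S. Dasgupta, and B. Fidan, "Control of minimally persistent formations in the plane," *SIAM J. Control Optim.*, vol. 48, 2009.

[8] M.-A. Belabbas, "Decentralized formation control Part II: Algebraic aspects of information flow and singularities," arXiv:1101.2421, 2011.

[9] F. Farokhi, C. Langbort, and K. H. Johansson, "Optimal structured static state-feedback control design with limited model information for fully-actuated systems," arXiv:1112.3839, 2011.

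[10] N. L. White and W. Whiteley, "The algebraic geometry of stresses in frameworks," *SIAM J. Algebraic Discrete Methods*, vol. 4, 1983.

[11] G. Laman, "On graphs and rigidity of plane skeletal structures," *J. Eng. Math.*, vol. 4, 1970.

[12] A. K. Chandra, M. L. Furst, and R. J. Lipton, "Multi-party protocols," in *Proc. 15th ACM Symp. Theory of Computing*, 1983.

[13] R. L. Graham, B. L. Rothschild, and J. H. Spencer, *Ramsey Theory*, 2nd ed. Wiley, 1990.

[14] R. A. Brualdi and H. J. Ryser, *Combinatorial Matrix Theory*. Cambridge Univ. Press, 1991, Chs. 4 and 9.

[15] D. J. Jacobs and B. Hendrickson, "An algorithm for two-dimensional rigidity percolation: the pebble game," *J. Comput. Phys.*, vol. 137, 1997.

[16] B. Aulbach, *Continuous and Discrete Dynamics near Manifolds of Equilibria*. Springer, 1984.

[17] R. Penne, "Isostatic bar and joint frameworks in the plane with irreducible pure conditions," *Discrete Appl. Math.*, vol. 55, 1994.

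[18] W. Whiteley, "Some matroids from discrete applied geometry," *Contemp. Math.*, vol. 197, 1996.

[19] J. L. Martin, "Geometry of graph varieties," *Trans. Amer. Math. Soc.*, vol. 355, 2003.

[20] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.
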